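# How much can parameter sharing gain over pruning? The exact answer for linear models with correlated features

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized parameter sharing (RPS) and random pruning both compress a model without looking at the data. Desai and Shrivastava compared them for linear models whose features are independent and have equal variance. In that setting the two expected residuals are equal, and the advantage of RPS lies in the variance. We remove both assumptions and determine all pairs of expected residuals that can occur when the budget and the compression factor are large. For equal variances and arbitrary correlations, the limiting pairs are exactly those with

$$R_{\rm RPS}^2\;\le\;R_{\rm prune}\;\le\;e^{R_{\rm RPS}-1},$$

where residuals are fractions of the signal variance, averaged over isotropic targets. We also find the exact region when the variances are at most $L$ times their mean. RPS can then gain $e^{-1/L}$ over pruning, and it never loses more than $1/3$. The proof combines a formula for the residual of RPS, which needs no assumption on the spectrum, with sharp bounds for pruning that hold at every finite size. For independent features, we extend the original variance inequality to all convex functions.

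## 1 Introduction

Suppose a model with $n$ weights must be stored in $m=n/k$ parameters. *Should we keep $m$ of the weights, or tie all of them into $m$ groups?* Desai and Shrivastava [1] give extensive evidence in favor of tying, using their method STABLE-RPS. Their theoretical support is Theorems 4 and 5 of [1]. These reduce the residual of a compressed linear model to an estimate of a norm, and show that sharing estimates the norm with smaller variance on average over Gaussian data. Both estimates are unbiased, so the expected residuals coincide. The reduction needs independent features of equal variance, which excludes the redundancy that makes a model compressible.

Two examples show what changes with correlations. Take $m$ and $k$ large. First, let the features be $m$ independent signals, each repeated $k$ times. Pruning misses a fraction $1/e$ of the signals, while sharing recovers almost everything. Second, let a quarter of the features be independent, and spread the rest evenly over a space of dimension $3m/4$. Pruning recovers that space and leaves $1/4$ of the variance unexplained. Sharing mixes the independent features into every bucket and leaves $1/2$.

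So either method can win. We prove that these two examples give the largest possible gaps for equal variances, and we find everything that can happen in between. Our contributions are as follows.

- **Residual of STABLE-RPS.** Up to an explicit error, it equals a number $u$ determined by the eigenvalues of the feature covariance (Theorem 1).
- **Residual of pruning.** For equal variances it lies in $[u^2,e^{u-1}]$, with no error term. We also give the interval for unequal variances (Theorem 2).
- **The exact comparison.** Our main result identifies the limiting set of pairs $(R_{\rm RPS},R_{\rm prune})$ for every bound on the variances (Theorem 3).
- **Other compression schemes.** STABLE-RPS competes with schemes that know the covariance, and it is asymptotically minimax among those that do not (Theorem 4).
- **Independent features.** The inequality of [1] holds in the convex order (Theorem 5).

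## 2 Background

Let $x\in\mathbb R^n$ be centered with covariance $\Sigma$, scaled so that $\operatorname{tr}\Sigma=n$. Let $y=\theta^\top x+\xi$, with $\xi$ uncorrelated with $x$. Throughout, $n=km$ for an integer $k\ge2$.

A compression is a matrix $S\in\mathbb R^{n\times m}$, and it restricts the weights to the form $S\psi$. Let $Q$ be the orthogonal projection onto the orthogonal complement of $\operatorname{range}(\Sigma^{1/2}S)$. Compression increases the optimal residual by

$$\min_\psi\,(\theta-S\psi)^\top\Sigma(\theta-S\psi)=\theta^\top\Sigma^{1/2}Q\Sigma^{1/2}\theta .$$

We average over $S$ and over an independent target with $\mathbf E\,\theta\theta^\top=I/n$. This gives the normalized residual

$$R_S=\tfrac1n\,\mathbf E\operatorname{tr}(\Sigma Q)\in[0,1].$$

For $L\ge1$, let $\mathcal C_L$ be the class of such covariances with $\Sigma_{ii}\le L$ for all $i$. Thus $\mathcal C_1$ consists of all correlation matrices. The setting of [1] is $\Sigma=I$, where both methods have residual $1-1/k$.

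Let $c_1,\dots,c_n$ be the eigenvalues of $C=\Sigma/k$, and define

$$\phi(v)=\frac1m\sum_i\frac{c_i}{c_i+v},\qquad u=\inf\{v>0:\phi(v)\le1\}.$$

If $\operatorname{rank}\Sigma\le m$, then $u=0$. Otherwise $0<u<1$ and $\phi(u)=1$. Our error parameter is

$$\varepsilon=\Big(\frac\kappa k+\frac1m\Big)^{1/6},\qquad \kappa=\frac1n\sum_i\Sigma_{ii}^2 .$$

On $\mathcal C_L$ we have $\kappa\le L$.

### 2.1 Parameter sharing and sketching

Hashed weights were introduced in HashedNet [2] and developed in ROAST [3] and STABLE-RPS [1]. As in the analysis of [1], we permute the coordinates uniformly at random before applying the STABLE-RPS mapping. This yields a uniformly random partition of $\{1,\dots,n\}$ into buckets $B_1,\dots,B_m$ of size $k$. Column $j$ of $S$ is $\sum_{i\in B_j}g_ie_i$, where the $g_i$ are independent uniform signs. This is a balanced CountSketch [4].

Dense sketches are better understood. Dereziński, Liang, Liao and Mahoney [5] show that a sketch with i.i.d. sub-Gaussian entries has residual close to $u$, provided $\operatorname{tr}\Sigma/\|\Sigma\|$ exceeds $m$ by a fixed factor. We take the definition of $u$ from their work. Epperly and Webber [6] sharpen the Gaussian bound of Halko, Martinsson and Tropp [7] and prove that rotation-invariant sketches are minimax optimal. Experiments in [6] and [8] suggest that sparse sketches often behave like dense ones.

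### 2.2 Pruning and column sampling

Random pruning keeps a uniformly random set of $m$ coordinates. Its residual is the normalized trace error of uniform Nyström approximation. Slawski [9] shows that column sampling and Gaussian projection agree for flat spectra and for Gaussian designs, and that sampling can be considerably worse in general.

With replacement, the residual is also a learning curve of noiseless Gaussian process regression. Sollich and Halees [10] approximate such curves from the eigenvalues. They use a solvable model, corresponding to our repeated features, to show that eigenvalues alone do not determine the curve. For unit vectors in dimension $d$, a bound of order $d/m$ is known from the analysis of random projections in sequence [11].

## 3 Residual of STABLE-RPS

A bucket adds up $k$ features with random signs, so one expects it to act like a Gaussian measurement. There are three obstacles. The buckets are dependent, $\Sigma$ may be arbitrarily ill-conditioned, and the least squares problem is unregularized. We write $\|\cdot\|_1$ for the trace norm.

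**Theorem 1 (Residual of STABLE-RPS).** *For every $\Sigma$, STABLE-RPS satisfies*

$$\frac1n\Big\|\,\mathbf E\big[\Sigma^{1/2}Q\Sigma^{1/2}\big]-ku\,\Sigma(\Sigma+kuI)^{-1}\Big\|_1\le10\varepsilon,$$

*where the second matrix is read as zero if $u=0$. In particular, $|R_{\rm RPS}-u|\le10\varepsilon$.*

Appendix B contains the proof.

**Interpretation:** At high compression, the residual of sharing depends only on the spectrum. The error is additive, and so weaker in kind than the multiplicative error of [5]. On the other hand, the sketch has one nonzero per row, the spectrum is arbitrary, and $m$ and $k$ may grow at unrelated rates.

The dependence on $\kappa/k$ cannot be dropped. If $\Sigma$ is diagonal with $m$ entries equal to $k$, then $\kappa=k$ and $u=0$. Here $R_{\rm RPS}$ is the expected fraction of buckets that contain none of these $m$ features, which tends to $1/e$.

## 4 Residual of random pruning

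The residual of pruning also depends on the eigenvectors, but $u$ confines it to an interval. For $t\in[0,1]$, let $\ell_L(t)$ be the smaller root $p$ of

$$(t-p)(1-p)=t(1-t)(1-p/L). \tag{1}$$

The left side minus the right side equals $t^2$ at $p=0$ and is nonpositive at $p=t$. Hence $0\le\ell_L(t)\le t$. As $L$ grows, $\ell_L(t)$ decreases from

$$\ell_1(t)=t^2\qquad\text{to}\qquad \ell_\infty(t)=\tfrac12\Big(1+t-\sqrt{(1-t)(1+3t)}\Big).$$

**Theorem 2 (Residual of pruning).** *For all $m$, $k$ and $\Sigma\in\mathcal C_L$,*

$$\ell_L(u)\le R_{\rm prune}\le e^{-(1-u)/L}.$$

Appendix C contains the proof.

**Interpretation:** The upper bound is approached by repeated features, where pruning spends parameters on copies. The lower bound is approached when every feature is either independent of the others or lies in a common low-dimensional space. Pruning keeps these two kinds of features apart.

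## 5 Parameter sharing vs. the alternatives

### 5.1 Random pruning: the exact region

Define

$$\mathcal A_L=\big\{(t,p):\ 0\le t\le1,\ \ \ell_L(t)\le p\le e^{-(1-t)/L}\big\}.$$

**Theorem 3 (Main theorem).** *Fix $L\ge1$.*

1. *For every $\Sigma\in\mathcal C_L$, the pair $(R_{\rm RPS},R_{\rm prune})$ lies within distance $10(L/k+1/m)^{1/6}$ of $\mathcal A_L$.*
2. *For every point of $\mathcal A_L$ and every sequence of sizes with $m,k\to\infty$, there are covariances in $\mathcal C_L$ for which $(R_{\rm RPS},R_{\rm prune})$ converges to that point.*

Appendix D contains the proof and derives the following extremes of the region.

| Variances | Largest $R_{\rm prune}-R_{\rm RPS}$ | Largest $R_{\rm RPS}-R_{\rm prune}$ |
|---|---|---|
| Equal ($L=1$) | $1/e$ | $1/4$ |
| At most $L$ times their mean | $e^{-1/L}$ | between $1/4$ and $1/3$ |
| $L\to\infty$ | $1$ | $1/3$ |

**Interpretation:** With correlated features, sharing is not better on every instance. However, for every $L$ its largest gain exceeds its largest loss. As the variances become more uneven, the gain can approach the whole signal, while the loss stays at most a third. By part 2, no further inequality between the two limiting residuals holds on all of $\mathcal C_L$.

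### 5.2 Other linear compressions

The next result covers pruning masks computed from $\Sigma$, principal components, and all data-agnostic linear schemes.

**Theorem 4.** *Let $R_{\rm RPS}$ refer to budget $m$.*

1. *Let $S$ have $r$ columns. It may depend on $\Sigma$, but not on $\theta$. Then*
$$R_{\rm RPS}\le\frac m{m-r}R_S+10\varepsilon\quad(r<m),\qquad R_{\rm RPS}\le R_S+\frac13+10\varepsilon\quad(r=m).$$
2. *Let $k>9$ and fix a spectrum. Let $\mathcal K$ be the set of covariances with that spectrum and with $\kappa\le\sqrt k$. For every random $n\times m$ matrix $S$ whose law does not depend on the covariance,*
$$\sup_{\mathcal K}R_S\ge u-10\Big(\frac3k+\frac1m\Big)^{1/6}-\frac3{\sqrt k},\qquad\text{whereas}\qquad \sup_{\mathcal K}R_{\rm RPS}\le u+10\Big(\frac1{\sqrt k}+\frac1m\Big)^{1/6}.$$

Appendix E contains the proof. The factor $m/(m-r)$ is the large-size form of the Gaussian factor in [7].

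**Interpretation:** With twice the budget, sharing is within a factor two of any covariance-informed scheme, up to $10\varepsilon$. Random pruning has no such guarantee. On $m$ repeated signals, $m$ well-chosen features give residual zero, while $bm$ random features leave $e^{-b}$ in the limit, for any fixed $b$.

### 5.3 Independent features

The estimators studied in [1] are $\langle\hat x,\hat y\rangle_{\rm RPS}=\langle S^\top x,S^\top y\rangle$ and $\langle\hat x,\hat y\rangle_{\rm prune}=k\sum_{i\text{ kept}}x_iy_i$, for vectors $x,y\in\mathbb R^n$.

**Theorem 5.** *Let all $x_i$ and $y_i$ be independent, with law $\mathcal N(0,\sigma_i^2)$. For every convex $f:\mathbb R\to\mathbb R$,*

$$\mathbf Ef(\langle\hat x,\hat y\rangle_{\rm RPS})\le\mathbf Ef(\langle\hat x,\hat y\rangle_{\rm prune}),$$

*where the expectation is over the data and the compression. The same holds for $\langle\hat x,\hat x\rangle$.*

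Appendix E contains the proof.

**Interpretation:** Both estimators are unbiased given the data, so $f(t)=t^2$ recovers the inequality in Theorem 4 of [1]. Other choices compare higher central moments of even order and moment generating functions.

## 6 Discussion and Conclusion

Independent features of equal variance give sharing and random pruning the same expected residual. Correlations can separate the two by a constant fraction of the signal, and Theorem 3 describes all possible separations at high compression.

The results have limits. They concern the best model in the compressed class, and do not address training or finite samples. The comparison averages over isotropic targets, so it does not cover masks chosen from the labels. The error $10\varepsilon$ has not been optimized and is small only for very large $m$ and $k$, although Theorems 2 and 5 have no error term. Finding the exact region for a fixed compression factor remains open.

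## A Theory: Notation and a first bound

Let $b_i$ be column $i$ of $C^{1/2}$. Then

$$\sum_ib_ib_i^\top=C,\qquad \operatorname{tr}C=m,\qquad |b_i|^2=\Sigma_{ii}/k,\qquad R_S=\tfrac1m\mathbf E\operatorname{tr}(CQ).$$

For $v>0$ put $W_v=(I+C/v)^{-1}$, so that

$$\operatorname{tr}(CW_v)=mv\phi(v),\qquad \operatorname{tr}W_v=n-m\phi(v).$$

We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the operator norm.

For STABLE-RPS, put $Y_j=\sum_{i\in B_j}g_ib_i$ and $C_j=\sum_{i\in B_j}b_ib_i^\top$. The kernel of $Q$ is the span of the $Y_j$.

For pruning, the kernel of $Q$ is the span of the kept $b_i$. We generate the kept set by drawing i.i.d. uniform indices $I_1,\dots,I_m$, and then adding uniformly random new indices until there are $m$ distinct ones. The kernel thus contains every $b_{I_j}$.

The following lemma uses a standard device, which is to test the least squares problem on a sketched vector (compare [12]).

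**Lemma 6.** *For STABLE-RPS, $\mathbf EQ\preceq W_2$. For pruning on $\mathcal C_L$, $\mathbf EQ\preceq W_L$.*

*Proof.* Suppose a random matrix $X$ satisfies $QX=0$, $\mathbf EX=C$, and $\mathbf E|(X-C)w|^2\le\alpha\,w^\top Cw$ for all $w$. Given $z$, take $w=(C+\alpha I)^{-1}z$. Then

$$\mathbf E\,z^\top Qz\le\mathbf E|z-Xw|^2\le|z-Cw|^2+\alpha\,w^\top Cw=z^\top W_\alpha z.$$

For pruning, take $X=k\sum_jb_{I_j}b_{I_j}^\top$. By independence,

$$\mathbf E|(X-C)w|^2\le\frac{mk^2}n\sum_i|b_i|^2(b_i^\top w)^2\le L\,w^\top Cw.$$

For STABLE-RPS, take $X=\sum_jY_jY_j^\top$. Then $X-C$ is the sum of $g_ig_l(b_ib_l^\top+b_lb_i^\top)$ over the pairs $i<l$ that share a bucket. These sign products are orthonormal, and a pair shares a bucket with probability at most $1/m$. Hence

$$\mathbf E|(X-C)w|^2\le\frac2m\sum_{i\ne l}|b_i|^2(b_l^\top w)^2\le2\,w^\top Cw.\qquad∎$$

## B Theory: Residual of STABLE-RPS

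We start from the matrix $I+C/v$ and replace the terms $C_j/v$ by the measurements $Y_j$, one bucket at a time. Interpolation between population and sample resolvents is used by Cheng and Montanari [13], and rank-one resolvent updates are central to [14]. Here each step removes only the fraction of $C_j/v$ that the new measurement is guaranteed to compensate. The inverse is then an exact matrix supermartingale.

### B.1 One bucket

**Lemma 7.** *Fix a bucket $B_j$, a matrix $H\succ0$ and $\lambda>0$. Averaging over the signs,*

$$\mathbf E\big(H^{-1}+Y_jY_j^\top/\lambda\big)^{-1}\preceq H-\frac{HC_jH}{\lambda+\operatorname{tr}(C_jH)+2\|C_j^{1/2}HC_j^{1/2}\|}.$$

*Proof.* Fix $z$. For $i,l\in B_j$, let $a_i=z^\top Hb_i$ and $\Gamma_{il}=b_i^\top Hb_l$. By the Sherman–Morrison formula, the update lowers $z^\top Hz$ by $(a^\top g)^2/(\lambda+g^\top\Gamma g)$. Expanding the fourth moments gives

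$$\mathbf E\big[(a^\top g)^2g^\top\Gamma g\big]=|a|^2\operatorname{tr}\Gamma+2a^\top\Gamma a-2\sum_ia_i^2\Gamma_{ii}\le|a|^2(\operatorname{tr}\Gamma+2\|\Gamma\|).$$

For $a\neq0$, Cauchy–Schwarz now yields

$$\mathbf E\frac{(a^\top g)^2}{\lambda+g^\top\Gamma g}\ge\frac{|a|^4}{\mathbf E[(a^\top g)^2(\lambda+g^\top\Gamma g)]}\ge\frac{|a|^2}{\lambda+\operatorname{tr}\Gamma+2\|\Gamma\|}.$$

The resulting bound is trivial for $a=0$. Finally, $|a|^2=z^\top HC_jHz$, and $\Gamma$ has the same nonzero eigenvalues as $C_j^{1/2}HC_j^{1/2}$. ∎

### B.2 All buckets

**Lemma 8.** *Let $v=\max(u,\varepsilon)$. There is a matrix $\Delta\succeq0$ with $\mathbf EQ\preceq W_v+\Delta$ and $\operatorname{tr}\Delta\le14\varepsilon^2m$.*

*Proof.* Put $\lambda=\sqrt{\kappa/k}$, so that $\sum_i|b_i|^4=m\lambda^2$. Start with $N_0=I+C/v$ and write $G_j=N_j^{-1}$. For $j=1,\dots,m$, define

$$T_j=\frac{G_{j-1}^{1/2}C_jG_{j-1}^{1/2}}v,\qquad \omega_j=\frac\lambda v+\operatorname{tr}T_j+3\|T_j\|,\qquad \beta_j=\frac1{\max(1,\omega_j)},$$

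$$H_j=\big(N_{j-1}-\beta_jC_j/v\big)^{-1},\qquad N_j=H_j^{-1}+Y_jY_j^\top/\lambda .$$

Let $D_j=\sum_{l\ge j}C_l$, so that $N_0=I+D_1/v$. Since $\beta_j\le1$, induction gives

$$N_j\succeq H_j^{-1}\succeq I+D_{j+1}/v. \tag{2}$$

Thus all inverses exist and $G_j\preceq I$. Let $\mathcal F_j$ be generated by the whole partition and the signs in $B_1,\dots,B_j$. Then $T_j$, $\beta_j$ and $H_j$ are $\mathcal F_{j-1}$-measurable.

**Step 1: $G_j$ is a supermartingale.** We have $\beta_j\|T_j\|\le1/3$ and $H_j\preceq G_{j-1}/(1-\beta_j\|T_j\|)$. With $H=H_j$, the denominator in Lemma 7 is therefore at most

$$\frac{v(\omega_j-\|T_j\|)}{1-\beta_j\|T_j\|}\le\frac v{\beta_j}.$$

Using $I-X\preceq(I+X)^{-1}$ for $X\succeq0$, we obtain

$$\mathbf E[G_j\mid\mathcal F_{j-1}]\preceq H_j-\beta_jH_jC_jH_j/v\preceq\big(H_j^{-1}+\beta_jC_j/v\big)^{-1}=G_{j-1}. \tag{3}$$

**Step 2: the part that was not removed.** Let

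$$G_*=\Big(I+\sum_jY_jY_j^\top/\lambda\Big)^{-1},\qquad U=\sum_j(1-\beta_j)C_j/v.$$

Then $Q\preceq G_*\preceq I$ and $N_m=G_*^{-1}+U$. Put $\Delta=\mathbf E(G_*-G_m)\succeq0$. By (3), $\mathbf EQ\preceq W_v+\Delta$. Also

$$\operatorname{tr}(G_*-G_m)\le\operatorname{tr}\big(G_*^{-1}(G_*-G_m)\big)=\operatorname{tr}(UG_m).$$

Condition the $j$th term of $\operatorname{tr}(UG_m)$ on $\mathcal F_{j-1}$ and apply (3). This gives

$$\operatorname{tr}\Delta\le\sum_j\mathbf E\big[(1-\beta_j)\operatorname{tr}T_j\big]\le\sum_j\mathbf E(\omega_j-1)_+ . \tag{4}$$

**Step 3: the excess of $\omega_j$ over $1$.** Fix $j$ and put

$$s=m-j+1,\qquad V^0=\operatorname{tr}(D_jW_v),\qquad V=\operatorname{tr}(D_jG_{j-1}).$$

We use the following fact. If a uniformly random subset of fixed size contains a fraction $\rho$ of the nonnegative numbers $t_i$, then its sum has variance at most $\rho\sum_it_i^2$. This holds because the inclusion indicators are negatively correlated.

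(a) The set $B_j\cup\dots\cup B_m$ is a uniformly random fraction $s/m$ of the indices. Thus $\mathbf EV^0=sv\phi(v)\le sv$ and $\operatorname{Var}V^0\le s\lambda^2$. It follows that

$$\mathbf E\big(V^0/(sv)-1\big)_+\le\lambda/v.$$

(b) By (3), $t\mapsto\operatorname{tr}(D_jG_t)$ is a supermartingale, so $\mathbf EV\le sv$. For $1\le t<j$,

$$\operatorname{tr}(D_jG_t)=\operatorname{tr}(D_jH_t)-\frac{Y_t^\top H_tD_jH_tY_t}{\lambda+Y_t^\top H_tY_t}.$$

The first term is $\mathcal F_{t-1}$-measurable. The fraction lies in $[0,v]$, because $D_j\preceq vH_t^{-1}$ by (2). The martingale part of the Doob decomposition therefore has variance at most $mv^2/4$ at time $j-1$. It bounds $V-V^0$ from above, so

$$\mathbf E(V-V^0)_+/(sv)\le\sqrt m/(2s).$$

(c) Now condition only on $B_1,\dots,B_{j-1}$ and their signs. This fixes $G_{j-1}$ and $D_j$, while $B_j$ is a uniformly random fraction $1/s$ of the remaining indices. The sum $v\operatorname{tr}T_j=\sum_{i\in B_j}b_i^\top G_{j-1}b_i$ has conditional mean $V/s$. Its conditional variance is at most $s^{-1}\sum_{i\text{ remaining}}|b_i|^4$, which has expectation $\lambda^2$. Hence

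$$\mathbf E\big|\operatorname{tr}T_j-V/(sv)\big|\le\lambda/v.$$

(d) We have $v^2\operatorname{tr}T_j^2=\sum_{i,l\in B_j}(b_i^\top G_{j-1}b_l)^2$. Under the conditioning in (c), two distinct remaining indices both lie in $B_j$ with probability at most $s^{-2}$. Using $D_j\preceq vN_{j-1}$,

$$v^2\,\mathbf E\operatorname{tr}T_j^2\le\lambda^2+\frac{\mathbf E\operatorname{tr}\big[(D_jG_{j-1})^2\big]}{s^2}\le\lambda^2+\frac{v\,\mathbf EV}{s^2}\le\lambda^2+\frac{v^2}s .$$

Hence $\mathbf E\|T_j\|\le\lambda/v+s^{-1/2}$.

Together, (a)–(d) give

$$\mathbf E(\omega_j-1)_+\le\frac{6\lambda}v+\frac{\sqrt m}{2s}+\frac3{\sqrt s}.$$

Sum this over $s=1,\dots,m$ in (4). Since $\lambda\le\varepsilon^3$, $v\ge\varepsilon$ and $\ln m\le3m^{1/6}$,

$$\frac{\operatorname{tr}\Delta}m\le\frac{6\lambda}v+\frac{13+\ln m}{2\sqrt m}\le6\varepsilon^2+8m^{-1/3}\le14\varepsilon^2.\qquad∎$$

### B.3 Proof of Theorem 1

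Let $Z_+$ denote the positive part of a symmetric matrix $Z$. Suppose that $Z\preceq\alpha I$ and $Z\preceq C^{1/2}AC^{1/2}$, with $\alpha>0$ and $A\succeq0$. Then

$$\operatorname{tr}Z_+\le\sqrt{\alpha\,m\operatorname{tr}A}. \tag{5}$$

Indeed, let $s_1\ge s_2\ge\cdots$ be the singular values of $A^{1/2}C^{1/2}$. By Weyl monotonicity, the $i$th largest eigenvalue of $Z$ is at most $\min(\alpha,s_i^2)\le\sqrt\alpha\,s_i$. Moreover $\sum_is_i\le\sqrt{\operatorname{tr}A\,\operatorname{tr}C}$.

Take $v$ and $\Delta$ from Lemma 8, and put $Z=C^{1/2}(\mathbf EQ-W_v)C^{1/2}$. Lemma 6 gives $Z\preceq2I$. So (5), with $A=\Delta$, gives $\operatorname{tr}Z_+\le\sqrt{28}\,\varepsilon m$.

*Case $u\ge\varepsilon$.* Here $v=u$, and the quantity in the theorem is $\|Z\|_1/m$. Put $\Delta'=W_u+\Delta-\mathbf EQ\succeq0$. Since $\operatorname{tr}W_u=n-m\le\operatorname{tr}Q$, we have $\operatorname{tr}\Delta'\le\operatorname{tr}\Delta$. Also $-Z\preceq C^{1/2}\Delta'C^{1/2}$ and $-Z\preceq CW_u\preceq I$. By (5), $\operatorname{tr}(-Z)_+\le\sqrt{14}\,\varepsilon m$. The claim follows from $\sqrt{28}+\sqrt{14}<10$.

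*Case $u<\varepsilon$.* Here $v=\varepsilon$, and

$$R_{\rm RPS}\le v\phi(v)+\operatorname{tr}Z_+/m\le(1+\sqrt{28})\varepsilon.$$

Both matrices in the theorem are positive semidefinite, with traces $nR_{\rm RPS}$ and $nu$. Their normalized distance is at most $R_{\rm RPS}+u<10\varepsilon$. ∎

## C Theory: Residual of random pruning

### C.1 Lower bound in Theorem 2

Write $p=R_{\rm prune}$. Since $\ell_L(u)\le u$, we may assume $p<u$. Then $0<u<1$ and $\phi(u)=1$.

Let $P_i$ be the diagonal entries of $I-\mathbf EQ$ in an orthonormal eigenbasis of $C$. They satisfy

$$0\le P_i\le1,\qquad\sum_iP_i\le m,\qquad\sum_ic_i(1-P_i)=mp. \tag{6}$$

By Lemma 6, there are $\pi_i\in[0,1]$ with $1-P_i=(1-\pi_i)L/(c_i+L)$. Equivalently, $P_i=\pi_i+c_i(1-P_i)/L$. So (6) gives

$$\sum_i\pi_i\le m(1-p/L),\qquad\sum_i\pi_ic_i\le m(1-p).$$

The function $F(a,b)=ab/(b+ua)$, with $F(0,0)=0$, is concave and positively homogeneous on the nonnegative quadrant. It is therefore superadditive. It is also nondecreasing in each variable. Hence

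$$\sum_i\frac{\pi_ic_i}{c_i+u}=\sum_iF(\pi_i,\pi_ic_i)\le mF(1-p/L,\,1-p).$$

Since $u\le L$, we have $u/(c_i+u)\le L/(c_i+L)$, and so

$$\sum_i\frac{(1-\pi_i)c_i}{c_i+u}\le\frac1u\sum_ic_i(1-P_i)=\frac{mp}u .$$

The left sides of the last two displays add up to $m\phi(u)=m$. Therefore

$$1\le\frac{(1-p/L)(1-p)}{1-p+u(1-p/L)}+\frac pu . \tag{7}$$

Clearing denominators gives $(u-p)(1-p)\le u(1-u)(1-p/L)$. By (1), $p\ge\ell_L(u)$. ∎

### C.2 Upper bound in Theorem 2

We follow the residual covariance one sample at a time, as in the analysis of randomly pivoted Cholesky [15]. Our potential depends on the number of samples still to come.

**Lemma 9.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be i.i.d. with $|a_j|\le1$ and $\mathbf Ea_ja_j^\top=K$. Let $Q_m$ project onto the orthogonal complement of their span. For every $v\in(0,1]$,*

$$\mathbf E\operatorname{tr}(KQ_m)\le e^{v-1}\operatorname{tr}\big(K(mK+vI)^{-1}\big).$$

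*Proof.* Put $\tau=(1-v)/m$. For integers $0\le t\le m$, define

$$w_t=1-t\tau>0,\qquad f_t(K)=\operatorname{tr}\big(K(tK+w_tI)^{-1}\big).$$

Let $a$ be any random vector with $|a|\le1$ and second moment matrix $K$, and let $\Pi$ project onto $a^\perp$. We claim that

$$\mathbf Ef_t(\Pi K\Pi)\le e^{-\tau}f_{t+1}(K)\qquad(0\le t<m). \tag{8}$$

The claim implies the lemma. Let $Q_j$ project onto the orthogonal complement of $a_1,\dots,a_j$. Given these vectors, $Q_ja_{j+1}$ has norm at most $1$ and second moment $Q_jKQ_j$. Projecting it out leaves $Q_{j+1}KQ_{j+1}$. Applying (8) with $t=m-j-1$, for each $j$, gives $\mathbf Ef_0(Q_mKQ_m)\le e^{-m\tau}f_m(K)$, as required.

To prove (8), write $w=w_t$ and $M=(tK+wI)^{-1}$. For $a\ne0$, put

$$\mu_1=a^\top Ma,\qquad\mu_2=a^\top M^2a,\qquad\nu=a^\top KM^2a,$$

so that $\mu_1=t\nu+w\mu_2$. First,

$$f_t(\Pi K\Pi)=f_t(K)-\nu/\mu_1. \tag{9}$$

This is immediate for $t=0$, where $M=I$. For $t\ge1$, it follows from $f_t(K)=(n-w\operatorname{tr}M)/t$ and the block inverse identity

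$$(t\Pi K\Pi+wI)^{-1}=M-\frac{Maa^\top M}{\mu_1}+\frac{aa^\top}{w|a|^2}.$$

Second,

$$\nu/\mu_1\ge\nu+\tau(\mu_1-\mu_2). \tag{10}$$

For $t=0$ this holds because $\mu_1=\mu_2\le1$. For $t\ge1$, put $r=\mu_2/\mu_1$. Cauchy–Schwarz and $|a|\le1$ give $\mu_1\le r$, and $M\preceq I/w$ gives $wr\le1$. The left side of (10) minus the right side, multiplied by $t$, equals

$$1-wr-\mu_1(2-w-r).$$

For fixed $r$, this expression is affine in $\mu_1$. It equals $1-wr\ge0$ at $\mu_1=0$ and $(1-r)^2\ge0$ at $\mu_1=r$. This proves (10).

By (9) and (10),

$$f_t(\Pi K\Pi)\le f_t(K)-a^\top\big(\tau M+(K-\tau I)M^2\big)a,$$

which also holds for $a=0$. Let $\gamma_i$ be the eigenvalues of $K$, and put $z_i=(\gamma_i-\tau)/(t\gamma_i+w_t)$. Taking expectations,

$$\mathbf Ef_t(\Pi K\Pi)\le\sum_i\frac{\gamma_i}{t\gamma_i+w_t}\,(1-\tau-z_i).$$

Finally,

$$1+z_i=\frac{(t+1)\gamma_i+w_{t+1}}{t\gamma_i+w_t}>0,\qquad 1-\tau-z_i\le e^{-\tau-z_i}\le\frac{e^{-\tau}}{1+z_i}.$$

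Substituting proves (8). ∎

Apply Lemma 9 to $a_j=\sqrt{k/L}\,b_{I_j}$, for which $K=C/(mL)$. By the coupling in Appendix A, $Q\preceq Q_m$. Hence

$$R_{\rm prune}\le Le^{v-1}\phi(Lv).$$

Take $u'\in(u,1]$ and $v=1-(1-u')/L$, so that $Lv=u'+L-1$. The weights $c_i/m$ sum to $1$, and $z\mapsto z/(1+(L-1)z)$ is concave and increasing. Jensen's inequality at the points $z=1/(c_i+u')$ gives

$$\phi(u'+L-1)\le\frac{\phi(u')}{1+(L-1)\phi(u')}\le\frac1L .$$

Thus $R_{\rm prune}\le e^{-(1-u')/L}$. Let $u'\downarrow u$. ∎

## D Theory: The exact region

**Part 1 of Theorem 3.** By Theorem 2, $(u,R_{\rm prune})\in\mathcal A_L$. By Theorem 1 and $\kappa\le L$, we have $|R_{\rm RPS}-u|\le10(L/k+1/m)^{1/6}$.

**Part 2 of Theorem 3.** Along a given sequence of sizes, the attainable limits form a closed set, by a diagonal argument. It therefore suffices to attain the points

$$\big(t,\ \rho\,e^{-(1-t)/L}+(1-\rho)q\big),\qquad q=\ell_L(t),\quad t,\rho\in(0,1).$$

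Put $\alpha=1-q/L$ and $\sigma^2=(1-q)/\alpha\le1$. For large $m$ and $k$, form four mutually uncorrelated groups of features.

1. **Repeated features.** Take $\lfloor\rho m/(1-t)\rfloor$ independent signals of variance $L$, each repeated $\lfloor(1-t)k/L\rfloor$ times.
2. **Zero features.** Take $\lfloor\rho(1-1/L)n\rfloor$ features equal to zero.
3. **Low-dimensional features.** Take $J=\lfloor(1-\rho)\alpha n\rfloor$ features of variance $\sigma^2$. Choose an odd integer $d=2h+1$ within $1$ of $(1-\rho)\alpha m$. Let their covariance be a multiple of the Gram matrix of the vectors
$$\big(2^{-1/2},\cos\vartheta,\sin\vartheta,\dots,\cos h\vartheta,\sin h\vartheta\big),\qquad\vartheta=2\pi i/J,\quad 1\le i\le J.$$
Since $J\ge d$, these vectors form an equal-norm tight frame in $\mathbb R^d$. Any $d$ of them are linearly independent, because a nonzero trigonometric polynomial of degree at most $h$ has at most $2h$ zeros per period.
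4. **Independent features.** The remaining $(1-\rho)qn/L+o(n)$ features are independent with variance $L$.

The total variance is $n+o(n)$. It is at least $n$, since the sizes of groups 2 and 3 were rounded down and all other features have variance $L$. Rescaling to trace $n$ therefore gives a covariance in $\mathcal C_L$.

*Sharing.* Groups 1, 3 and 4 contribute eigenvalues of $C$ that are asymptotic to $1-t$, $\sigma^2$ and $L/k$, respectively. For each $v>0$,

$$\phi(v)\longrightarrow\frac\rho{1-t+v}+(1-\rho)\Big(\frac{\alpha\sigma^2}{\sigma^2+v}+\frac qv\Big).$$

The limit is strictly decreasing in $v$. It equals $1$ at $v=t$, because (1) says that (7) is an equality for $(u,p)=(t,q)$. Hence $u\to t$, and Theorem 1 gives $R_{\rm RPS}\to t$.

*Pruning.* The residual is a sum over the groups.

- Group 1 carries a fraction $\rho+o(1)$ of the variance. A signal with $z$ copies is missed with probability $\prod_{i=0}^{z-1}\big(1-m/(n-i)\big)$, which tends to $e^{-(1-t)/L}$.
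- If $X$ features of group 3 are kept, the unexplained fraction of that group's variance is $(1-X/d)_+$. Since $\mathbf EX=d+O(1)$ and $\operatorname{Var}X\le m$, its expectation tends to zero.
- Group 4 carries a fraction $(1-\rho)q+o(1)$ of the variance, and each of its features is missed with probability $1-1/k$.

Thus $R_{\rm prune}\to\rho\,e^{-(1-t)/L}+(1-\rho)q$. ∎

**The extremes.** The function $e^{-(1-t)/L}-t$ is nonincreasing on $[0,1]$, so its maximum is $e^{-1/L}$. The maximum of $t-\ell_1(t)=t-t^2$ is $1/4$. With $w=1-t$,

$$t-\ell_\infty(t)=\tfrac12\Big(\sqrt{w(4-3w)}-w\Big)\le\tfrac13, \tag{11}$$

because $(w+2/3)^2-w(4-3w)=(2w-2/3)^2$. Equality holds at $t=2/3$. The remaining entries of the table follow from $\ell_L\downarrow\ell_\infty$.

## E Theory: Other compressions and independent features

**Part 1 of Theorem 4.** By Theorem 1 it suffices to bound $u$, and we may assume $u>0$. Define the $P_i$ for $S$ as in Appendix C.1. Then (6) holds with $p=R_S$, and $\sum_iP_i\le r$. Thus

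$$m=\sum_i\frac{c_i}{c_i+u}\le\sum_iP_i+\sum_i\frac{(1-P_i)c_i}u\le r+\frac{mR_S}u .$$

For $r<m$, this gives $u\le mR_S/(m-r)$. For $r=m$, repeat Appendix C.1 with $\pi_i=P_i$ and $1/L=0$, which uses only (6). It gives $R_S\ge\ell_\infty(u)$, so $u\le R_S+1/3$ by (11). ∎

**Part 2 of Theorem 4.** The upper bound is Theorem 1. For the lower bound we average over rotations, as is standard in minimax arguments for sketches (compare [6]).

Enlarging the range of $S$ can only lower the residual, so assume it has dimension $m$. Let $\Sigma$ have the given spectrum, and let $O$ be a Haar orthogonal matrix. The residual of $S$ on $O\Sigma O^\top$ equals that of $O^\top S$ on $\Sigma$. The range of $O^\top S$ is a uniformly random $m$-dimensional subspace, whatever the law of $S$. Hence

$$\mathbf E_OR_S(O\Sigma O^\top)=\mathbf E_OR_{\rm RPS}(O\Sigma O^\top).$$

The fourth moments of a uniform unit vector give

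$$\mathbf E_O\,\kappa(O\Sigma O^\top)=\frac{n^2+2\operatorname{tr}\Sigma^2}{n(n+2)}\le3.$$

By Theorem 1 and Jensen's inequality, the average residual is at least $u-10(3/k+1/m)^{1/6}$. By Markov's inequality, $O\Sigma O^\top\notin\mathcal K$ with probability at most $3/\sqrt k<1$. Residuals lie in $[0,1]$, so the claim follows. ∎

**Theorem 5.** Draw the STABLE-RPS partition, and pick an independent uniform index $i_j$ from each bucket $B_j$. By symmetry, $\{i_1,\dots,i_m\}$ is a uniformly random pruning mask.

Let $\zeta_1,\dots,\zeta_m$ be i.i.d. and independent of these choices. For inner products, each $\zeta_j$ is a product of two independent standard normals. For norms, it is the square of one standard normal. The pruning and sharing estimators have the laws of

$$A=\sum_jk\sigma_{i_j}^2\,\zeta_j\qquad\text{and}\qquad A'=\sum_j\Big(\sum_{i\in B_j}\sigma_i^2\Big)\zeta_j,$$

respectively. Since $A'=\mathbf E[A\mid B_1,\dots,B_m,\zeta_1,\dots,\zeta_m]$, Jensen's inequality gives $\mathbf Ef(A')\le\mathbf Ef(A)$. ∎
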